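# Robust Recovery of Low Rank Matrices up to the Sharp Restricted Isometry Threshold in Every $\ell_q$ Norm, $1\le q<\infty$

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study nuclear norm recovery when the restricted isometry property and the noise are measured in $\ell_q$. The case $q=1$ is the one used for rank-one measurements. For isometry of order $tr$, the largest admissible distortion has been known for $q=2$, where it equals $\sqrt t+\sqrt{t-1}$ if $t\ge4/3$. For other norms the available arguments give $\sqrt t$. We prove that the Euclidean threshold governs robust recovery for every $1\le q<\infty$ and every $t>0$, up to a factor that tends to one as the order grows, and that this threshold is optimal. The corresponding statement is false for sparse vectors with $q=1$, and for matrices with $q=\infty$.**

Keywords: Nuclear norm minimization; restricted isometry property; random projections

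## I. Introduction

A matrix of rank $r$ can be recovered by nuclear norm minimization if the sensing map nearly preserves the norms of low-rank matrices [15]. This condition is the Restricted Isometry Property (RIP). Fazel, Candès, Recht and Parrilo [6, Theorem 4] showed that if $\delta_{5r}<1/10$, the recovery also tolerates noise and departures from low rank. For the Euclidean norm on the measurements, the best possible hypothesis was later found by Cai and Zhang [1], [2] and by Zhang and Li [16]. It has recently been extended to the matrix LASSO [17].

Other norms on the measurements are often needed. Rank-one measurements are analyzed through an isometry property in $\ell_1$, because they do not satisfy the Euclidean one at the optimal sample size [3], [4], [10]. Quantization noise leads to $\ell_q$ with $q>2$ [8]. The sharp Euclidean proofs expand squared norms and do not apply in these settings. The best condition we know of there is due to Cai and Zhang [3]. It rests on the triangle inequality, and at high orders it allows about half the distortion of the Euclidean condition.

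We show that this loss can be removed. Section II extends the theorem of [6] to every finite $q\ge1$, under a condition that approaches the sharp Euclidean one as the order grows. The idea is to represent the tail of the error by randomly oriented low-rank matrices. Every linear measurement of such a matrix is nearly Gaussian, and the symmetry of the Gaussian law replaces the expansion of squares. Section III shows that the threshold is optimal, and that neither the triangle inequality alone nor a reduction to sparse vectors can reach it. The appendices prove the recovery bounds.

### A. Notation

Matrices are real and $m\times n$, with $1\le r\le m\le n$. We write $\|X\|_F$ and $\|X\|_*$ for the Frobenius and nuclear norms, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values. The $r$-term truncated SVD of $X_0$ is $X_{0,r}$. The $\ell_q$ norm of a vector is $\|y\|_q$, and for a random variable $Z$ we put $[Z]_q=(\mathbb E|Z|^q)^{1/q}$. The letter $C$ denotes absolute constants that may change from line to line.

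## II. Sensing and recovery based on restricted isometry in $\ell_q$

Fix a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ and an unknown matrix $X_0$. The scheme is the following.

- **Sensing:** observe $y=\mathcal A(X_0)+z$, where $\|z\|_q\le\varepsilon$.
- **Recovery:** let $\hat X$ be any solution of
$$\text{minimize }\ \|X\|_*\qquad\text{subject to }\ \|y-\mathcal A(X)\|_q\le\varepsilon.\tag{1}$$

*Definition 1:* The map $\mathcal A$ has the $\ell_q$-RIP of integer order $s\ge1$, with constants $0<\alpha\le\beta$, if
$$\alpha\|X\|_F\le\|\mathcal A(X)\|_q\le\beta\|X\|_F\qquad\text{whenever }\operatorname{rank}X\le s.\tag{2}$$
We call $\gamma=\beta/\alpha$ the distortion, and we write $t=s/r$.

The hypothesis of [6] is the case $q=2$, $t=5$, $\alpha=1-\delta_{5r}$, $\beta=1+\delta_{5r}$, and it gives $\gamma<11/9$. Define
$$\gamma_*(t)=\begin{cases}\sqrt{2/(2-t)},&0<t<4/3,\\ \sqrt t+\sqrt{t-1},&t\ge4/3.\end{cases}$$

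*1) Ideal case:* When $\operatorname{rank}X_0\le r$ and $\varepsilon=0$, the two closest earlier results read as follows.

*Theorem 2:* [2], [16] If $q=2$, $s\ge2$ and $\gamma<\gamma_*(t)$, then $\hat X=X_0$.

In terms of isometry constants for squared norms, these are the conditions $\delta_{tr}<t/(4-t)$ and $\delta_{tr}<\sqrt{(t-1)/t}$.

*Theorem 3:* [3] If $q=1$, $t\ge2$ is an integer and $\gamma<\sqrt t$, then $\hat X=X_0$.

*2) General $X_0$ and noisy measurements:* From now on $X_0$ and $\varepsilon$ are arbitrary. Our main result is the following.

*Theorem 4:* There is an absolute constant $c_0$ with the following property. Let $1\le q<\infty$, let $\mathcal A$ satisfy (2), and put
$$\Gamma=\max\left\{\sqrt t,\ \frac{\gamma_*(t)}{1+c_0(q/s)^{1/4}}\right\}.\tag{3}$$
If $\rho:=\gamma/\Gamma<1$, then
$$\|\hat X-X_0\|_F\le\frac{1+3\rho}{\sqrt2\,(1-\rho)}\cdot\frac{\|X_0-X_{0,r}\|_*}{\sqrt r}+\frac{2\sqrt2}{\alpha(1-\rho)}\cdot\varepsilon.\tag{4}$$

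The same hypothesis controls the error in the nuclear norm.

*Theorem 5:* Under the assumptions of Theorem 4,
$$\|\hat X-X_0\|_*\le\frac{2(1+\rho)}{1-\rho}\,\|X_0-X_{0,r}\|_*+\frac{4\sqrt r}{\alpha(1-\rho)}\,\varepsilon.\tag{5}$$

Both theorems are proved in Appendix II. The first term in (3) is essentially Theorem 3. We include it so that the statements contain those of [6] at every rank.

The second term is the new one. It shows that every distortion $\gamma<\gamma_*(t)$ gives robust recovery once
$$s>c_0^4\,q\,\big(\gamma_*(t)/\gamma-1\big)^{-4}.\tag{6}$$
This requirement does not involve $m$, $n$ or $p$, and it allows $q$ to grow in proportion to $s$. For large $r$, the admissible distortions compare as follows.

| Order | [6], $q=2$ | [3], $q=1$ | Theorem 4, $1\le q<\infty$ |
|---|---|---|---|
| $r$ | none | none | $\sqrt2$ |
| $2r$ | none | $\sqrt2$ | $1+\sqrt2$ |
| $5r$ | $11/9$ | $\sqrt5$ | $2+\sqrt5$ |

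Equivalently, the order needed for a distortion $\gamma\ge\sqrt3$ drops from about $\gamma^2r$ to about $\frac14(\gamma+1/\gamma)^2r$. There is also a gain at fixed rank. For $r=1$ and fixed $q$, the admissible distortion rises from $\sqrt s$ to $(2-o(1))\sqrt s$.

## III. Limits of the recovery condition

In this section $t$ is a fixed rational number and $s=tr$ is an integer. For $N\ge r$ let
$$H=\operatorname{diag}\big(I_r,\ (r/N)I_N\big).$$
If $\mathcal A(H)=0$, then $X_0=\operatorname{diag}(I_r,0)$ and $X_0-H$ have the same measurements and the same nuclear norm. Hence $X_0$ is not the unique solution of (1) with $\varepsilon=0$, and we say that recovery fails.

We use the fact that every finite-dimensional Euclidean space embeds linearly in some $\ell_q^p$ with distortion arbitrarily close to one [13].

### A. Optimality of the threshold

The Euclidean examples of [5], [2] carry over to every $q$.

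*Proposition 6:* Let $1\le q<\infty$ and $\gamma>\gamma_*(t)$. For all large $r$, recovery fails for some map that satisfies (2) with distortion at most $\gamma$.

*Proof:* Let $\Pi$ be the orthogonal projection onto $H^\perp$. By von Neumann's trace inequality [7], $\Pi$ has the $\ell_2$-RIP with $\beta=1$ and
$$\alpha^2=1-\|H\|_F^{-2}\sum_{i\le s}\sigma_i(H)^2.$$
For $t<4/3$, take $N=r$, which gives $\alpha^2=1-t/2$. For $t\ge4/3$, take $N=\lceil\lambda r\rceil$ with $\lambda=t-1+\sqrt{t(t-1)}\ge1$. As $r\to\infty$,
$$\alpha^2\to\frac{\lambda-t+1}{\lambda(\lambda+1)}=\gamma_*(t)^{-2}.$$
Now compose $\Pi$ with an almost isometric embedding into $\ell_q^p$. ■

Together with Theorem 4, this identifies $\gamma_*(t)$ as the exact threshold, as $r\to\infty$, for every finite $q\ge1$.

### B. Sparse vectors

Isometry conditions for matrices are often deduced from their vector counterparts [14]. That route cannot give Theorem 4, because $1+\sqrt t<\gamma_*(t)$ for $t>2$ and the following holds.

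*Proposition 7:* For every $r$ and every $\gamma>1+\sqrt t$, there is a matrix $A$ whose distortion from $\ell_2$ to $\ell_1$ on $s$-sparse vectors is at most $\gamma$, and for which $\ell_1$ minimization does not uniquely recover some $r$-sparse vector.

*Proof:* Let $h\in\mathbb R^{r+N}$ be the diagonal of $H$, and let $\Pi$ project onto $h^\perp$. Choose a linear map $J$ with $(1-1/N)\|x\|_2\le\|Jx\|_1\le\|x\|_2$. Define $Ax=(Bx,J\Pi x)$, where
$$(Bx)_i=\frac1{\sqrt r}\Big(\frac{x_1+\dots+x_r}{N}-x_{r+i}\Big),\qquad1\le i\le N.$$
Then $Ah=0$, so recovery fails as above.

Let $x$ be an $s$-sparse unit vector. Then $\|Ax\|_1\le\|x\|_1/\sqrt r+1\le\sqrt t+1$. Put $u=|x_1+\dots+x_r|/\sqrt r\in[0,1]$. At least $N-s$ of the entries $x_{r+i}$ vanish, so $\|Bx\|_1\ge(1-s/N)u$. Also $|\langle x,h\rangle|/\|h\|_2\le u+\sqrt{r/N}$. Therefore
$$\|Ax\|_1\ge u+\sqrt{1-u^2}-o(1)\ge1-o(1)$$
as $N\to\infty$, uniformly in $x$. ■

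### C. The maximum norm

A proof that uses only the triangle inequality on the measurements also applies to $q=\infty$. Such a proof cannot go much beyond $\sqrt t$.

*Proposition 8:* For every $r$ and every $\gamma>\sqrt{t+1}$, recovery fails for some map that has the $\ell_\infty$-RIP of order $s$ with distortion at most $\gamma$.

*Proof:* Let $\operatorname{rank}X\le s$ and $\|X\|_F=1$. Let $E$ be the orthogonal projection onto the vectors that are supported on the last $N$ coordinates and annihilated by $X$ and $X^T$. Its rank is at least $N-2s$. Put
$$G_X=X-\lambda E,\qquad\lambda=\langle X,H\rangle/\langle E,H\rangle.$$
Then $\langle G_X,H\rangle=0$ and $\langle G_X,X\rangle=1$. Moreover $|\lambda|\le(1+o(1))/\sqrt r$ as $N\to\infty$, uniformly in $X$.

The nonzero singular values of $G_X$ are those of $X$ together with copies of $|\lambda|$. Hence $|\langle G_X,Y\rangle|\le\sqrt{1+s\lambda^2}\,\|Y\|_F$ whenever $\operatorname{rank}Y\le s$. Take the measurements $\langle G_X,\cdot\rangle$, with $X$ ranging over a sufficiently fine finite net. They annihilate $H$ and satisfy (2) with $\alpha=1-o(1)$ and $\beta=\sqrt{1+t}+o(1)$. ■

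For fixed $r$ and $t\ge4/3$, such a map has distortion below $\gamma_*(t)$ in $\ell_q$ for all large finite $q$. Some correction depending on $q$ and $s$ is therefore necessary in (3).

## IV. Conclusions and Future Directions

Robust nuclear norm recovery has the same asymptotic isometry threshold in every $\ell_q$ with $1\le q<\infty$. At high orders, the threshold is about half as large for $q=\infty$, and also for sparse vectors with $q=1$.

Our result improves on the condition $\gamma<\sqrt t$ only when $s/q$ is large, and we have not optimized $c_0$ or the exponent $1/4$. For $q=2$ no correction is needed, by Theorem 2. The true size of the correction for $q\ne2$ remains open, as do the exact thresholds in the settings of Propositions 7 and 8.

## Appendix I

This appendix constructs random low-rank matrices whose measurements are nearly Gaussian. We use concentration of measure on the rotation group [12, Ch. 5], [13] in the following form. Let $O$ be Haar distributed on $SO(N)$, $N\ge3$, and let $F(O)\ge0$ be $L$-Lipschitz for the Frobenius norm. Then
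$$\big[F-[F]_2\big]_q\le CL\sqrt{q/N}\qquad(q\ge1).\tag{7}$$
The usual statement is centered at $\mathbb EF$. It implies (7) because $0\le[F]_2-\mathbb EF\le[F-\mathbb EF]_2$.

A *random projection* of rank $k$ is $P=OP_0O^T$, where $P_0$ projects onto the first $k$ coordinates. Thus $\mathbb EP=(k/N)I$. Identity (8) below is an instance of integration by parts for eigenfunctions of the Laplacian; see [11] for their normal approximation.

*Lemma 9:* Let $M$ be symmetric with trace zero. Put $f=\operatorname{tr}(MP)$ and $\tau=\frac2N\|(I-P)MP\|_F^2$. For every smooth $\phi$,
$$\mathbb E\,f\phi(f)=\mathbb E\,\tau\phi'(f).\tag{8}$$
In particular $\operatorname{Var}f=\mathbb E\tau$. Moreover,
$$\mathbb E\|(I-P)MP\|_F^2=\frac{k(N-k)}{(N-1)(N+2)}\|M\|_F^2.\tag{9}$$
If $\min\{k,N-k\}\ge\mu\ge2q$, then $[\tau-\mathbb E\tau]_q\le C\sqrt{q/\mu}\;\mathbb E\tau$.

*Proof:* Let $M'=O^TMO$. Then $f=\sum_{i\le k}M'_{ii}$ and $\tau=\frac2N\sum_{i\le k<j}(M'_{ij})^2$. For $i\le k<j$, let $\partial_{ij}$ be the derivative along right multiplication of $O$ by rotations of the $(i,j)$ plane. With a suitable orientation,
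$$\partial_{ij}f=2M'_{ij},\qquad\partial_{ij}^2f=2(M'_{jj}-M'_{ii}).$$
Summing over these pairs and using $\operatorname{tr}M'=0$ gives $\sum\partial_{ij}^2f=-2Nf$ and $\sum(\partial_{ij}f)^2=2N\tau$. By invariance of Haar measure, $\mathbb E\,\partial_{ij}\big(\phi(f)\partial_{ij}f\big)=0$. Summing this identity proves (8).

By invariance, all off-diagonal entries of $M'$ have the same second moment $e$. A rotation by $\pi/4$ shows that $\mathbb E(M'_{ii}-M'_{jj})^2=4e$ for $i\ne j$. Since the trace vanishes,
$$\sum_{i<j}(M'_{ii}-M'_{jj})^2=N\sum_i(M'_{ii})^2.$$
Thus $\mathbb E\sum_i(M'_{ii})^2=2(N-1)e$, and so $\|M\|_F^2=(N-1)(N+2)e$. This proves (9).

Finally, let $M\ne0$ and $F=\|(I-P_0)O^TMOP_0\|_F$. This function is $2\|M\|_F$-Lipschitz, and (9) gives $[F]_2^2\ge\mu\|M\|_F^2/(4N)$. By (7), $Z=F/[F]_2-1$ satisfies $[Z]_{2q}\le C\sqrt{q/\mu}$. The last claim follows from $\tau/\mathbb E\tau-1=2Z+Z^2$. ■

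Call a random matrix *$\mu$-smooth* if it is an affine function of finitely many independent random projections, each of rank and corank at least $\mu$. The next lemma compares such matrices using only their means and variances. Its interpolation argument follows the Stein kernel method of [9].

*Lemma 10:* Let $\mu/q$ exceed a sufficiently large absolute constant. Let $X,Y$ be $\mu$-smooth, with $\mathbb EX=\mathbb EY$ and $\operatorname{Var}\langle G,X\rangle\le\operatorname{Var}\langle G,Y\rangle$ for all $G$. Then every linear map $\mathcal A$ satisfies
$$\big[\|\mathcal A(X)\|_q\big]_q\le\big(1+C\sqrt{q/\mu}\big)\big[\|\mathcal A(Y)\|_q\big]_q.$$

*Proof:* A linear functional of a $\mu$-smooth matrix has the form $c+S$, where $S=\sum_j\operatorname{tr}(M_jP_j)$ and the $M_j$ are symmetric with trace zero. Let $\tau$ be the sum of the corresponding variables $\tau_j$ from Lemma 9, and let $\varsigma^2=\operatorname{Var}S=\mathbb E\tau$. Independence and the triangle inequality give
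$$\mathbb E\,S\phi(S)=\mathbb E\,\tau\phi'(S),\qquad[\tau-\varsigma^2]_q\le\omega\varsigma^2,\qquad\omega=C\sqrt{q/\mu}\le\tfrac12.$$
Let $g$ be an independent standard Gaussian variable. We claim that
$$(1-\omega)[c+\varsigma g]_q\le[c+S]_q\le(1+\omega)[c+\varsigma g]_q.\tag{10}$$

We may assume $\varsigma>0$. For $\zeta>0$ put
$$\phi(x)=(x^2+\zeta)^{q/2},\qquad W_\theta=c+S\sin\theta+\varsigma g\cos\theta,\qquad\psi(\theta)=\mathbb E\phi(W_\theta).$$
Integration by parts in $S$ and in $g$ yields
$$\psi'(\theta)=\sin\theta\cos\theta\;\mathbb E(\tau-\varsigma^2)\phi''(W_\theta)=\frac{\sin\theta}{\varsigma}\,\mathbb E(\tau-\varsigma^2)\,g\,\phi'(W_\theta).$$
We have $|\phi'|\le q\phi^{1-1/q}$. Hölder's inequality and the independence of $\tau$ and $g$ therefore give
$$|(\psi^{1/q})'(\theta)|\le\omega\varsigma[g]_q\sin\theta\qquad(0\le\theta\le\pi/2).$$
Integrating and letting $\zeta\to0$, we obtain $\big|[c+S]_q-[c+\varsigma g]_q\big|\le\omega\varsigma[g]_q$. By symmetry and convexity, $\varsigma[g]_q\le[c+\varsigma g]_q$. This proves (10).

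The function $\varsigma\mapsto[c+\varsigma g]_q$ is even and convex, hence nondecreasing for $\varsigma\ge0$. Applying (10) to both $X$ and $Y$ gives
$$[\langle G,X\rangle]_q\le\frac{1+\omega}{1-\omega}[\langle G,Y\rangle]_q\qquad\text{for all }G.$$
Take $q$-th powers and sum over the coordinates of $\mathcal A$. ■

From now on put
$$\xi=(q/s)^{1/4},\qquad\mu=\lceil\xi^2s\rceil,\qquad K=\lceil\xi s\rceil.\tag{11}$$
Then $\mu\ge q/\xi^2$, $K\ge q/\xi^3$ and $\xi\ge s^{-1/4}$. The following lemma is a smooth substitute for the sparse representation of a polytope in [2].

*Lemma 11:* Let $\xi$ be below a sufficiently small absolute constant, and let $\ell>0$. Let $B$ be diagonal, with entries in $[0,\ell]$ and trace at most $k\ell$, where $0\le k\le s$ is real. There exist a $\mu$-smooth matrix $V$, supported on the nonzero rows and columns of $B$, and a number $\nu\ge0$ such that
$$\mathbb EV=B,\qquad\operatorname{rank}V\le k+4\xi s,$$
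$$\nu\le\ell\sqrt{k+4\xi s},\qquad\big[\|V\|_F-\nu\big]_q\le C\xi\ell\sqrt s.$$

*Proof:* List the nonzero entries of $B$ in decreasing order. Cut the list into consecutive diagonal blocks $D_j$, closing a block when the next entry would take its trace above $K\ell$. Every block except the last has trace above $(K-1)\ell$. The number of blocks is thus at most $k/(K-1)+1\le2/\xi$.

Let $N_j$ be the size of $D_j$. If $N_j<K+\mu$, put $V_j=D_j$. Otherwise put
$$V_j=\frac{N_j}{K}D_j^{1/2}P_jD_j^{1/2},$$
where the $P_j$ are independent random projections of rank $K$. The block diagonal matrix $V$ with blocks $V_j$ is $\mu$-smooth and has mean $B$. For small $\xi$ we have $(\mu+1)/(K-1)\le2\xi$ and $K+\mu\le2\xi s$. Hence
$$\operatorname{rank}V\le(K+\mu)\Big(\frac k{K-1}+1\Big)\le k+4\xi s.$$

Next we bound the second moment. Consider a random block, drop the index on $D,N,P$, and let $D^\circ=D-(\operatorname{tr}D/N)I$. Since
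$$\operatorname{tr}(DPDP)=\operatorname{tr}(D^2P)-\|(I-P)D^\circ P\|_F^2,$$
formula (9) gives
$$\mathbb E\|V_j\|_F^2=\frac{(\operatorname{tr}D)^2}K+\frac{N(NK+N-2)}{K(N-1)(N+2)}\|D^\circ\|_F^2\le\ell\operatorname{tr}D+2\|D^\circ\|_F^2.$$
The final bound also holds for deterministic blocks. If $D$ has entries $d_i$ with mean $\bar d$, then
$$\|D^\circ\|_F^2=\sum_id_i(d_i-\bar d)\le K\ell\,(\max_id_i-\min_id_i).$$
The blocks are consecutive, so their ranges sum to at most $\ell$. Therefore
$$\mathbb E\|V\|_F^2\le\ell^2(k+2K)\le\ell^2(k+4\xi s).$$

It remains to prove concentration. Put $F_j=\|V_j\|_F^{1/2}$ and define $\nu^2=\sum_j[F_j]_2^4$. Then $\nu^2\le\mathbb E\|V\|_F^2$, as required.

For a random block, $F_j$ is $\sqrt{N_j/K}$ times the Schatten 4-norm of $D_j^{1/2}OP_0$. It is therefore $\sqrt{N_j\ell/K}$-Lipschitz, and (7) gives
$$\big[F_j-[F_j]_2\big]_{2q}\le C\sqrt{q\ell/K}\le C\xi^{3/2}\sqrt\ell.$$
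Now $\|V\|_F^{1/2}$ is the $\ell_4$ norm of $(F_j)_j$. Summing over at most $2/\xi$ blocks shows that $Z=\|V\|_F^{1/2}-\sqrt\nu$ satisfies $[Z]_{2q}\le C\sqrt\ell$. Since $\nu\le2\ell\sqrt s$,
$$\big[\|V\|_F-\nu\big]_q\le2\sqrt\nu\,[Z]_q+[Z]_{2q}^2\le C\ell s^{1/4}\le C\xi\ell\sqrt s.\qquad■$$

## Appendix II

*Proof of Theorems 4 and 5.* Let $R=\hat X-X_0$, which we may assume is nonzero, and write $h_i=\sigma_i(R)$. Put
$$\eta=\|\mathcal A(R)\|_q,\qquad d=\frac{2\|X_0-X_{0,r}\|_*}{\sqrt r},\qquad a_0=\Big(\sum_{i\le r}h_i^2\Big)^{1/2},\qquad b_0=a_0+d.$$
Both $X_0$ and $\hat X$ are feasible for (1), so $\eta\le2\varepsilon$. As in [14], optimality and Mirsky's inequality [7] give
$$\|X_0\|_*\ge\|X_0+R\|_*\ge\sum_{i\le r}(\sigma_i(X_0)-h_i)+\sum_{i>r}(h_i-\sigma_i(X_0)).$$
Consequently,
$$\sum_{i>r}h_i\le\sqrt r\,b_0.\tag{12}$$
Composing $\mathcal A$ with the singular vector bases of $R$ preserves (2). We may therefore work with $m\times m$ matrices and assume $R=\operatorname{diag}(h)$.

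We will split $R=R_1+R_2$, where $R_1$ consists of at least the first $r$ diagonal entries and $R_2$ of the rest. With $a=\|R_1\|_F\ge a_0$ and $b=a+d\ge b_0$, the goal is
$$a\le\rho b+\eta/\alpha.\tag{13}$$

*1) Deduction of the theorems from (13):* Inequality (13) gives
$$a_0\le\frac{\rho d+2\varepsilon/\alpha}{1-\rho}.$$
By (12) and $h_r\le a_0/\sqrt r$,
$$\|R\|_F^2\le a_0^2+a_0b_0\le\Big(\sqrt2\,a_0+\frac d{2\sqrt2}\Big)^2,\qquad\|R\|_*\le\sqrt r\,(2a_0+d).$$
Substitution yields (4) and (5).

*2) A splitting:* We use the following device from [2]. Given $k_0>0$, let $\ell=\sqrt r\,b_0/k_0$. Let $R_1$ contain the first $r$ entries and all further entries greater than $\ell$, and let $j$ be the number of these further entries. By (12),
$$j\le k_0,\qquad\operatorname{rank}R_1\le r+j,\qquad\sigma_1(R_2)\le\ell,\qquad\operatorname{tr}R_2\le(k_0-j)\ell.\tag{14}$$

*3) The case $\Gamma=\sqrt t$:* This step is in the spirit of [3]. Here $t>1$, because $\Gamma>\gamma\ge1$. Use the splitting with $k_0=s-r$.

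By [2, Lemma 1.1], for an integer $k$, a vector with entries bounded by $\ell$ and $\ell_1$ norm at most $k\ell$ is an average of $k$-sparse vectors, supported within its support, with entries bounded by $\ell$. Hence $R_2=\mathbb EV$ for a random diagonal matrix $V$, supported within the support of $R_2$, with rank at most $s-r-j$ and $\|V\|_F\le b/\sqrt{t-1}$. Apply (2) to the identity
$$\frac t{t-1}R_1=R+\mathbb E\Big(\frac{R_1}{t-1}-V\Big).$$
Since $a\le b$, this gives $\alpha ta/(t-1)\le\eta+\beta\sqrt t\,b/(t-1)$, which implies (13).

It remains to treat the case where $\Gamma$ is the second term in (3) and exceeds $\max\{1,\sqrt t\}$. Use the notation (11). Since $\gamma_*(t)\le2\max\{1,\sqrt t\}$, we have $\xi<1/c_0$. By taking $c_0$ large, we may assume that $\xi$ is below any prescribed absolute constant. The constants $C$ below do not depend on $c_0$.

*4) Construction of two random matrices:* We construct numbers $x\ge x'\ge0$ and $w>0$ with
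$$\frac{x+w}{x'+w}=\gamma_*(t)^2,\qquad x+w\ge4,\qquad x'\le3w.\tag{15}$$
We also construct independent $\mu$-smooth matrices $U,U',V$, where $U,U'$ lie in the block of $R_1$ and $V$ in the block of $R_2$. They will have the following properties.

- (a) $U+V$ and $U'-V$ have rank at most $s$.
- (b) $\mathbb EV=R_2$ and $\mathbb EU-\mathbb EU'=2R_1$.
- (c) $\operatorname{Var}\langle G,U\rangle\le\operatorname{Var}\langle G,U'\rangle$ for all $G$.
- (d) For some $0\le\nu\le(1+C\xi)\sqrt w\,b$, each of
$$\big[\|U\|_F-\sqrt x\,a\big]_q,\qquad\big[\|U'\|_F-\sqrt{x'}\,a\big]_q,\qquad\big[\|V\|_F-\nu\big]_q$$
is at most $C\xi\sqrt w\,b$.

*Suppose $t\ge4/3$.* Use the splitting with $k_0=s-r-4\xi s$. Since $s-r\ge s/4$, we have $k_0\ge(1-16\xi)(s-r)$. Take $V$ and $\nu$ from Lemma 11, applied to $R_2$ with $k=k_0-j$. Put
$$w=\frac1{t-1},\qquad\lambda=\sqrt{1+w},\qquad x=(\lambda+1)^2,\qquad x'=(\lambda-1)^2,$$
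$$U=(\lambda+1)R_1,\qquad U'=(\lambda-1)R_1.$$
Up to scaling, these are the coefficients of [2]. We have
$$\frac{x+w}{x'+w}=\frac{\lambda+1}{\lambda-1}=\gamma_*(t)^2,$$
and also $x\ge4$ and $x'\le w$. Thus (15) holds.

Property (a) follows from (14) and $\operatorname{rank}V\le s-r-j$. Properties (b) and (c) are immediate, as $U$ and $U'$ are deterministic. Property (d) follows from Lemma 11, because $\ell\sqrt{s-r}\le(1+C\xi)\sqrt w\,b$ and $\sqrt s\le2\sqrt{s-r}$.

*Suppose $t<4/3$.* As in [1], [16], we now average over the leading block too. Let $R_1$ be the leading $r\times r$ block, so that $a=a_0$ and $b=b_0$. Put
$$w=4/t,\qquad x=12/t,\qquad x'=12/t-8.$$
These satisfy (15), and $x'\ge w/3$.

Let $\ell=4\sqrt r\,b/s$. Then $\ell\ge b/\sqrt r\ge h_r$. By (12), Lemma 11 applies to $R_2$ with $k=s/4$. It gives $V$ and $\nu$ that satisfy their parts of (b) and (d), with $\operatorname{rank}V\le s/4+4\xi s$. Define
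$$k_1=\lfloor3s/4-4\xi s\rfloor,\qquad k_2=\big\lfloor(9/k_1-8/r)^{-1}\big\rfloor.$$
Since $r>3s/4$, we have $r-k_1\ge4\xi s\ge\mu$ and $\mu\le\lfloor k_1/9\rfloor\le k_2\le k_1$. Take random projections $P_1,P_2$ in $\mathbb R^r$ of ranks $k_1,k_2$, independent of each other and of $V$. Set
$$U=\frac{3r}{k_1}R_1P_1,\qquad U'=\frac r{k_2}R_1P_2.$$
These matrices are $\mu$-smooth, and (a) and (b) hold.

By Lemma 9, for a random projection $P$ of rank $k$, the variance of $\langle G,(r/k)R_1P\rangle$ is $r/k-1$ times a factor independent of $k$. Thus (c) follows from $r/k_2-1\ge9(r/k_1-1)$.

For (d), note that $\|R_1P\|_F=\|R_1OP_0\|_F$ is $a$-Lipschitz and has mean square $a^2k/r$. Both $k_1$ and $k_2$ are of order $s$. Hence (7) gives, for $k\in\{k_1,k_2\}$,
$$\Big[\frac rk\|R_1P\|_F-a\sqrt{r/k}\Big]_q\le Ca\sqrt{r/k}\,\sqrt{q/k}\le C\xi\sqrt w\,b.$$
Finally, $9r/k_1=x+O(\xi w)$ and $r/k_2=x'+O(\xi w)$. As $x,x'\ge w/3$, taking square roots completes the proof of (d).

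*5) Comparison:* Put $X=U+V$ and $Y=U'-V$. By (b), the matrices $X-2R$ and $Y$ have the same mean. By (c) and independence, they satisfy the variance condition of Lemma 10. Using (a), (2) and $\sqrt{q/\mu}\le\xi$, we get
$$\alpha\big[\|X\|_F\big]_q\le2\eta+\big[\|\mathcal A(X-2R)\|_q\big]_q\le2\eta+(1+C\xi)\,\beta\big[\|Y\|_F\big]_q.$$
The two blocks are orthogonal, so $\|X\|_F^2=\|U\|_F^2+\|V\|_F^2$, and similarly for $Y$. Property (d), together with $a\le b$, $x'\le3w$ and $\alpha\le\beta$, now gives
$$\alpha\sqrt{xa^2+\nu^2}-\beta\sqrt{x'a^2+\nu^2}\le2\eta+C\xi\beta\sqrt w\,b.$$
The left side is nonincreasing in $\nu\ge0$, because $\alpha\le\beta$ and $x\ge x'$. We may therefore replace $\nu$ by its upper bound $(1+C\xi)\sqrt w\,b$. Using $a\le b$ once more, we find
$$\alpha\sqrt{x+w}\;a\le2\eta+(1+C\xi)\,\beta\sqrt{x'+w}\;b.$$
By (15), this implies
$$a\le(1+C\xi)\frac{\gamma}{\gamma_*(t)}\,b+\frac\eta\alpha.$$
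Choosing $c_0$ at least as large as this last constant $C$ proves (13). ■
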